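# An Anytime Algorithm for Causal Inference from Incomplete Records

Claude

*Autonomous unpublished manuscript*

**Abstract**

The anytime Fast Causal Inference (FCI) algorithm draws causal conclusions from independence tests with at most n conditioning variables, allowing for latent variables and selection bias. It answers only at the end of a round of tests, and it discards every unit with a missing value. I give an algorithm with neither restriction. Provided that the test results agree with d-separation in a causal directed acyclic graph, it is correct after any test, in any order of testing, and it runs in time polynomial in the number of tests and variables. Suppose also that the missingness indicators have no effects, although their causes may be arbitrary. Then O(p^(n+5)) tests on p variables, for fixed n, yield every ancestor relation that order-n tests on complete cases could establish, on any subset of the variables. Each test needs at most n+3 variables to be recorded together. The condition on the indicators cannot simply be dropped.

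## 1 INTRODUCTION

Spirtes (2001) studied the FCI algorithm with conditioning sets limited to n variables. His Theorem 7 says that the output is correct for every directed acyclic graph (DAG) that agrees with the true one on those tests. All of the tests use only the complete cases, the units for which every variable is recorded. He notes that there may be no such units, and leaves the use of the remaining ones as an open problem.

Later work has strengthened the theorem for complete data. Zhang (2008) completed the orientation rules of FCI, and Rohekar et al. (2021) use those rules at each value of n. Wienöbst and Liśkiewicz (2020), Kocaoglu (2023), and Lee, Ribeiro, and Kocaoglu (2025) treat restricted conditioning sets without latent variables. In all of this work a permitted conditioning set can be used with every pair of variables, in one population. That fails with missing values, because the population available for a test depends on the variables tested.

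For missing values, Strobl, Visweswaran, and Spirtes (2018) justify test-wise deletion in FCI when the missingness mechanisms do not affect each other. Their sound procedure still confirms independences on the complete cases. Tu et al. (2019) correct the PC algorithm, assuming that there are no latent confounders and that no variable causes its own missingness. Methods based on satisfiability (Hyttinen et al. 2013; Triantafillou and Tsamardinos 2015) accept very general sets of tests, but have no polynomial time bound.

In this paper I give a polynomial time algorithm that is correct for any set of correct test results (Theorem 1). It finds all the ancestor relations implied by each fully tested subproblem in its input, without being told which subproblems those are (Theorem 2). This contains the guarantee of Spirtes's theorem and adds completeness. The main result is Theorem 3. If the missingness indicators have no effects, one run with polynomially many tests is at least as informative as all 2^p complete-case analyses of subsets of the variables together. It needs no complete cases.

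## 2 CAUSAL DAGS AND MISSING VALUES

Let G be a DAG whose vertices are divided into p measured variables O, latent variables L, selection variables S, and **indicators** R = {R_A : A ∈ O}. A unit enters the sample when S = 1, and its value of A is recorded when R_A = 1. (Spirtes counts the indicators among the selection variables.) For F ⊆ O let R_F = {R_A : A ∈ F}. The indicators are known for every sampled unit, so they can themselves be tested. Let V = O ∪ R.

Juxtaposition denotes union, so XYZ means {X,Y} ∪ Z. Each vertex is its own ancestor. For Q ⊆ V, let **an(Q)** be the set of members of V that are ancestors of Q ∪ S. Write X ⊥ Y | Z if X and Y are d-separated given Z ∪ S, and X ~ Y | Z otherwise. A true statement of either kind, with XYZ ⊆ V, is a **test result**. A test is **feasible** if Z contains R_A for each measured A in XYZ.

Like Spirtes, I assume an oracle and set aside sampling error. That is, independence in each subpopulation tested is assumed to coincide with d-separation in G. Nothing is assumed about the causes of missingness. An indicator may depend on its own variable, on other incompletely recorded variables, and on latent variables.

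## 3 TABLES AND THEIR CONSEQUENCES

Let W and C be disjoint subsets of V. Let 𝒵 be a nonempty family of subsets of W that is closed under taking subsets. The **table** (W,C,𝒵) consists of the results of testing X against Y given ZC, for all Z ∈ 𝒵 and all distinct X, Y ∈ W∖Z.

A DAG with measured variables W, any latent variables, and selection variables S′ **fits** the table if, for each of these tests, X and Y are d-separated in it given Z ∪ S′ exactly when X ⊥ Y | ZC. The true DAG fits, with S′ = S ∪ C.

Let A ∈ W and Q ⊆ W. The pair (A,Q) is a **positive consequence** of the table if A is an ancestor of Q ∪ S′ in every DAG that fits it. It is a **negative consequence** if this holds in none of them.

A **complete-case table of order n** has W ⊆ O, R_W ⊆ C ⊆ R, and 𝒵 equal to all subsets of W with at most n members. Spirtes's n-oracle is the case W = O, C = R. Every arrowhead, tail, and underlining in a partial ancestral graph that n-represents G, in his sense, states a consequence of that table. A smaller W may give conclusions that W = O does not, because it causes less selection bias. Tables are defined by d-separation, so they make sense even when there are no complete cases.

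## 4 ELIMINATION ALGORITHM

**Input:** any set T of test results.

**A)** Whenever T contains X ⊥ Y | Z, A ~ X | Z, and A ~ Y | Z, **mark** A, and **forbid** (A,B) for every B ∈ XYZ.

**B)** Start with Poss empty. Repeatedly add to Poss an unforbidden pair (A,B), A ≠ B, such that for every result A ⊥ B | Z in T, some E ∈ Z has (A,E) and (E,B) already in Poss. When no pair can be added, let

N(A) = {B ≠ A : (A,B) ∉ Poss}

if A is marked, and N(A) = ∅ otherwise.

**C)** Record the **clause** (z₁, z₀z₂C) whenever T contains z₀ ⊥ z_{k+1} | Z, and there are C ⊆ Z and distinct z₁,…,z_k ∈ Z∖C, k ≥ 1, such that:

- for 0 ≤ i ≤ k, T contains z_i ~ z_{i+1} | Z′ for every Z′ with C ⊆ Z′ ⊆ Z∖{z_i, z_{i+1}};
- for 2 ≤ i ≤ k, z_{i−1}z_{i+1}C ⊆ N(z_i).

**D)** For a given Q ⊆ V, compute K(Q) as follows. Repeatedly remove from V a vertex A ∉ Q such that every clause (A,Q′) has a member of Q′∖N(A) that has already been removed. K(Q) is the set left when no more can be removed.

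**E)** For each marked A, also forbid (A,B) for every B ≠ A in K({A} ∪ N(A)). Run step B again, and call the resulting sets N⁺(A).

**Output:** Answer "A ∈ an(Q)" if A ∈ K(Q). Answer "A ∉ an(Q)" if A is marked and Q ⊆ N⁺(A). Otherwise answer "Can't tell". For A ≠ B, report "A causes B" if A is marked and A ∈ K({B} ∪ N⁺(A)).

Several ingredients come from earlier work. Step A is the usual collider inference, in a form close to those of Claassen and Heskes (2011) and Meek and Sadeghi (2026). Step B extends a rule of Magliacane, Claassen, and Mooij (2016). Step C adapts the blocking-node rule of Claassen and Heskes and the path checks of Colombo et al. (2012). Step D resembles the sink elimination of Dor and Tarsi (1992).

**Theorem 1:** For any G and any set T of test results, every output statement is true of G. Enlarging T never withdraws a statement. Each answer takes time polynomial in |T| and |V|.

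Say that a run **covers** a table (W,C,𝒵) if it answers "A ∈ an(QC)" for every positive consequence (A,Q), and "A ∉ an(QC)" for every negative one.

**Theorem 2:** The run on T covers every table contained in T.

If T is a single table, these answers are exactly its consequences: apply Theorem 1 to any fitting DAG, with C added as isolated vertices. For the edge marks of a single table, completeness can also be obtained from Zhang's rules and Lemma 2 below. The point of Theorem 2 is that one run serves all tables at once. In particular, K is increasing in Q, so "A causes B" is reported whenever any covered table implies that A is an ancestor of B and not of S′.

## 5 ANYTIME INFERENCE FROM INCOMPLETE RECORDS

The **available-case tests of order n** are the tests of X against Y given Z ∪ R_F, where

- F ⊆ O and |F| ≤ n+3;
- Z ⊆ F and |Z| ≤ n;
- X and Y are distinct members of (F∖Z) ∪ (R∖R_F).

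Each is a test with at most n conditioning variables, carried out on the units for which F is recorded. For fixed n there are O(p^(n+5)) of them.

**Theorem 3:** Suppose that no indicator has a child in G, and T contains the results of the available-case tests of order n. Then the run on T covers every complete-case table of order n. Each entry of each such table can also be computed from T in polynomial time.

The last sentence means that the adjacencies and separations in Spirtes's Theorems 7 and 8 are recovered as well. If some indicator does have a child, the output of the Elimination Algorithm is still correct, by Theorem 1.

If values are recorded independently with probability q, each available-case test uses an expected fraction of at least q^(n+3) of the sample, against q^p for complete cases. With p = 200, q = 0.9, and n = 2, these are about 0.59 and 7 × 10⁻¹⁰.

The output can be strictly more informative than all complete-case tables together. Let O = {X,A,B,D}, and let the edges be X → A → B and A ← L → R_D, with L latent. No complete-case table distinguishes the chain X → A → B from its reverse. But X and R_D are independent, and each is dependent on A. With F = {X,A,B} and n = 1, steps A and B put X and R_F in N(A), and step C records (A, XBR_F). The algorithm reports that A causes B.

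I do not claim that the algorithm finds everything that the available-case tests jointly imply. The last theorem gives two limits on extending the results.

**Theorem 4:** (a) Given a set T of test results, deciding whether A ∉ an(B) holds in every DAG that satisfies T is coNP-hard. This is so even with conditioning sets of size at most one.

(b) For every m there are two DAGs, in which indicators have only indicators as children, that agree on all feasible tests with at most m vertices in the conditioning set. In the first, (A,{X}) is a negative consequence of a complete-case table of order 0. The second contains A → X.

## 6 APPENDIX

An **ancestral graph** has edges →, ↔, and —. It has no directed cycle, no ↔ between a vertex and one of its ancestors, and no arrowhead at an endpoint of an undirected edge. It is a **MAG** if every nonadjacent pair is m-separated by some set. A is **anterior** to B if A = B or some path from A to B has a tail at the near end of every edge. A **collider path** is a path whose interior vertices, if any, are all colliders. I use four known facts.

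**(F1)** Let H(Q) be the moral graph of the ancestors of Q ∪ S, with S then deleted. X ⊥ Y | Z holds exactly when Z separates X from Y in H(XYZ) (Lauritzen et al. 1990).

**(F2)** Two vertices are d-connected given a set exactly when they are joined by a walk whose colliders are in the set and whose non-colliders are not (Shachter 1998).

**(F3)** The following are from Richardson and Spirtes (2002).

- The d-separations among W in a DAG with selection variables S′ are the m-separations of a MAG. It joins the inseparable pairs, with a tail at A on the edge to B exactly when A is an ancestor of {B} ∪ S′.
- The **canonical DAG** of a MAG replaces each ↔ by a latent parent and each — by a selected child. It has the same separations.
- Every vertex on a path that m-connects X and Y given Z is anterior to XYZ. If Z m-separates X and Y, so does its subset anterior to {X,Y}.

**(F4)** Two MAGs with the same adjacencies are Markov equivalent if each nonadjacent pair has a common separating set. Indeed, they are equivalent if they agree on the colliders of unshielded triples and common discriminating paths (Zhang 2008, Proposition 2). In either case the vertex in question is a collider exactly when it lies outside any given separating set of the endpoints (Ali, Richardson, and Spirtes 2009).

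**Lemma 1:** (a) If X ⊥ Y | Z, A ~ X | Z, and A ~ Y | Z, then A ∉ an(XYZ).

(b) Let C ⊆ Z and X, Y ∉ Z. Let X = z₀,…,z_{k+1} = Y be distinct members of an(XYZ)∖C. Suppose that z_i ~ z_{i+1} | Z′ whenever C ⊆ Z′ ⊆ Z∖{z_i, z_{i+1}}, and that z_i ∉ an(z_{i−1}z_{i+1}C) whenever z_i ∈ Z. Then X ~ Y | Z.

Proof. (a) Otherwise H(AXZ) and H(AYZ) are subgraphs of H(XYZ), and the two connecting paths join X to Y outside Z.

(b) For each i, let Z′ be Z ∩ an(z_i z_{i+1}C) with z_i and z_{i+1} omitted. By (F1) there is a path from z_i to z_{i+1} in H(z_i z_{i+1}C) whose interior avoids Z. Concatenate these paths in H(XYZ).

If z_i ∈ Z, it has no child in the ancestral set of either adjoining path, so its two neighbors on the walk are its parents. Neither is in Z. This is clear for an interior vertex of a path, and by hypothesis a vertex z_{i±1} in Z is not a parent of z_i. The two parents are equal or adjacent in H(XYZ), so z_i can be bypassed. The resulting walk avoids Z. Q.E.D.

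**Proof of Theorem 1.** By Lemma 1(a), marked vertices are outside an(∅), and A ∉ an(B) for each pair (A,B) forbidden in step A.

Suppose A ∉ an(∅) and A is a proper ancestor of B. I show that (A,B) enters Poss, by induction on the length of the longest directed path from A to B. The pair is not forbidden. No directed path from A meets S. So if A ⊥ B | Z, a directed path from A to B has an interior vertex E ∈ Z, and the induction hypothesis applies to (A,E) and (E,B). It follows that A ∉ an(N(A)) for marked A. By Lemma 1(b), A ∈ an(Q′) for every clause (A,Q′).

Suppose K(Q)∖an(Q) is nonempty, and let A be its last member in a topological order. Then every proper descendant of A in V has been removed. For each clause (A,Q′), the set Q′ contains a proper descendant of A, which is not in N(A). So A can be removed, a contradiction. Hence K(Q) ⊆ an(Q).

If A is marked and B ≠ A lies in an({A} ∪ N(A)), then A ∉ an(B), by acyclicity and A ∉ an(N(A)). So step E forbids only correct pairs, and A ∉ an(N⁺(A)) as before. All the output statements follow.

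A permitted addition in step B or removal in step D stays permitted as the step proceeds, so the order of operations is immaterial. Enlarging T can only add marks, forbidden pairs, and clauses, and enlarge N, K, and N⁺.

Only step C is not plainly polynomial. The set C must occur as a conditioning set in T. The first condition of the step can be checked for a pair by counting entries of T. For a fixed separation, C, z₁, and z₂, finding the rest of the sequence is a reachability problem. Q.E.D.

For Lemmas 2 to 7, fix a table (W,C,𝒵). Call (X,Y|Z) a **table separation** if Z ∈ 𝒵 and X ⊥ Y | ZC. Two members of W are **adjacent** if they have no table separation. The **closure** has these adjacencies, with a tail at A on the edge to B exactly when A ∈ an(BC). It is the MAG form of Spirtes's graph G_n; see also Kocaoglu (2023).

**Lemma 2:** The closure is a MAG. Every table separation holds in it, and each of its separations holds in G when C is added to the conditioning set.

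Proof. The relation A ∈ an(BC) is transitive, and it holds in both directions for A ≠ B only if both lie in an(C). So the closure is ancestral. It contains the MAG of G over W with selection variables S ∪ C, which proves the last claim. An m-connecting path given Z ∈ 𝒵 satisfies the hypotheses of Lemma 1(b) with conditioning set ZC. So every table separation holds in the closure, which is therefore a MAG. Q.E.D.

A table separation (X,Y|Z) is a **certificate** for A ∈ W∖XYZ if A ~ X | ZC and A ~ Y | ZC. Let W₀ be the set of vertices with no certificate. An ordered adjacent pair (A,B) is **free** if no certificate (X,Y|Z) for A has B ∈ XYZ. Write A ≼ B if A ∈ W₀ or a sequence of zero or more free pairs leads from A to B.

**Lemma 3:** (a) The relation ≼ is a preorder, and A ≼ B ∈ W₀ implies A ∈ W₀.

(b) For a table separation (X,Y|Z), let D be the set of vertices that are ≼ some member of XYZ. Then D∖Z has a partition into two sides, one containing X and the other Y, such that (X′,Y′|Z) is a table separation whenever X′ and Y′ are on opposite sides.

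(c) W ∩ an(C) ⊆ W₀, and for A, B ∈ W, A ∈ an(BC) implies A ≼ B.

Proof. Start with XYZ and the sides {X} and {Y}. Add, one at a time, any vertex A that is in W₀ or has a free pair (A,B) with B already present. Suppose A is dependent, given ZC, on vertices X′ and Y′ on opposite sides. Then (X′,Y′|Z) is a certificate for A, so A ∉ W₀ and B ∉ Z. Say B is on the side of X′. Since A and B are adjacent, (B,Y′|Z) is also a certificate for A, contradicting freeness. So A can always be placed on one side.

In particular, no vertex that is added has (X,Y|Z) as a certificate. A vertex with a sequence of free pairs leading to W₀ is present at the end for every table separation, so it has no certificate. This proves (a). The final set is D, which proves (b).

For (c), the first claim follows from Lemma 1(a). If A ∉ an(C) and A is an ancestor of B, a directed path from A to B avoids S ∪ C. Successive members of W on it are adjacent, and they form free pairs by Lemma 1(a). Q.E.D.

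Call a preorder ⊑ on W **admissible** if A ∈ an(BC) implies A ⊑ B, and A ⊑ B implies A ≼ B. By Lemma 3, ≼ is admissible. Take an admissible ⊑, a linear order < on W, and an initial segment I whose members are ⊑ every vertex. Define M on the adjacencies of the table by the rule:

> the edge between A and B has a tail at A exactly when A ⊑ B and either A < B or A ∈ I.

Directed edges respect both orders. Undirected edges lie within I, where there are no arrowheads. So M is ancestral. Let G(M) be its canonical DAG, with one more selected child for each member of I. Those members have no parents, so the extra children change no separation. In G(M), A is an ancestor of Q ∪ S′ exactly when A ∈ I or A is an ancestor of Q in M.

An **obstruction** is a table separation (z₀,z_{k+1}|Z) together with a path z₀,…,z_{k+1}, k ≥ 1, such that:

- z₁,…,z_k ∈ Z;
- z_i ⋢ z_{i−1} and z_i ⋢ z_{i+1} for 2 ≤ i ≤ k;
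- z₁ is a collider on the path in M.

**Lemma 4:** If there is no obstruction, M is a MAG Markov equivalent to the closure. Hence G(M) fits the table.

Proof. Call a collider path of M **bad** if its interior lies in Z for some table separation (X,Y|Z) of its endpoints. Suppose there is a bad path, and choose one, z₀,…,z_{k+1}, with k least. Then k ≥ 2, since adjacent vertices have no table separation and k = 1 gives an obstruction. Minimality implies:

(∗) If a collider path has fewer than k interior vertices, all ⊑ one of its endpoints, then its endpoints are adjacent.

Otherwise apply Lemma 3(b) to a table separation of the endpoints. The path lies in D, so a subpath with interior in Z joins the two sides. That is a shorter bad path.

Suppose z₁ ⊑ z₀. I claim that z_i ⊑ z₀ and z_i < z₀ for 2 ≤ i ≤ k. By induction and (∗), z₀ and z_i are adjacent. An arrowhead at z_i on this edge would shorten the bad path, so there is a tail. Since the collider z_i is not in I, the claim follows. The arrowhead at z₁ gives z₀ < z₁, so z₁ is the latest interior vertex.

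In the same way, z_k ⊑ z_{k+1} would make z_k the latest. Both cannot happen, so after reversing the path if necessary, z_k ⋢ z_{k+1}. Let s = 1 if z₁ ⊑ z₀, and s = 0 otherwise. Then z_{s+1} ⋢ z_s. (For s = 1 this holds because z₂ < z₁ and their edge has an arrowhead at z₂.)

Call z_j a **target** if z_i ⊑ z_j for some i = j ± 1 with s < i ≤ k. By the last paragraph, every target has s < j ≤ k. Suppose targets exist, and let z_j be ⊑-maximal among them.

First suppose i = j − 1. Let l be the largest index with s < l < j and z_l ⋢ z_j, or l = s if there is none. Then l ≤ j − 2, and z_l is adjacent to z_j by (∗). If z_j ⊑ z_l, then z_{l+1} ⊑ z_l, so z_l is a target. Then l > s and z_l is strictly above z_j, which is impossible. So the edge between z_l and z_j has an arrowhead at z_j. Unless l = 0 it also has one at z_l, because either z_l ⋢ z_j, or l = s = 1 and z_j < z₁. This edge shortens the bad path, a contradiction. The case i = j + 1 is the same, searching toward the endpoint z_{k+1}.

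So there is no target, and the bad path is an obstruction. Hence there are no bad paths.

Now let (X,Y|Z) be a table separation. An m-connecting path in M given Z would lie in D by (F3), and its vertices in Z would be colliders. By Lemma 3(b) it would contain a bad path. So every table separation holds in M. Thus M is a MAG, and Lemma 2 and (F4) give the equivalence. Q.E.D.

For Q ⊇ C, fix a removal sequence in step D. The **Q-order** on W begins with I = W ∩ K(Q) ∩ an(C). Next come the other members of W ∩ K(Q), in a topological order of G. The removed members of W come last, in reverse order of removal. Let M(Q,⊑) be the resulting graph M.

**Lemma 5:** (a) No obstruction for M(Q,⊑) has z₁ ∈ K(Q).

(b) Suppose the table is contained in T, and A ⋢ B implies BC ⊆ N(A). Then M(Q,⊑) has no obstruction.

Proof. (a) By admissibility and Lemma 1(b), z₁ ∈ an(z₀z₂C). If z₁ ∈ K(Q), then z₁ ∉ an(C), because a collider is not in I. So z₁ is a proper ancestor of some B ∈ {z₀,z₂}, and B ∉ I. Then z₁ ⊑ B and z₁ < B, so z₁ is not a collider.

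(b) For an obstruction, step C records (z₁, z₀z₂C), and by (a) z₁ is removed. No member of C is removed. So some B ∈ {z₀,z₂} outside N(z₁) is removed before z₁. Again z₁ ⊑ B and z₁ < B. Q.E.D.

Say that the table is **visible** in the run if:

(V1) whenever (X,Y|Z) is a certificate for A, A is marked and XYZC ⊆ N(A);

(V2) for each table separation (A,B|Z), T contains A ⊥ B | Z′ for some Z′ ⊆ ZC.

**Lemma 6:** If the table is visible, then A ⋠ B implies BC ⊆ N(A).

Proof. By (V1), every A ∈ W∖W₀ is marked and has C ⊆ N(A). It remains to show that (A,B) ∈ Poss implies A ≼ B, for such A and B ∈ W. Use induction on the time at which the pair is added. If A and B are adjacent, the pair is free by (V1). Otherwise (V2) gives a table separation (A,B|Z) and some E ∈ ZC with (A,E) and (E,B) added earlier. Since C ⊆ N(A), E ∈ W. So A ≼ E, then E ∉ W₀ by Lemma 3(a), and so E ≼ B. Q.E.D.

**Lemma 7:** If the table is visible and M(Q,≼) has no obstruction for any Q ⊇ C, then the run covers the table.

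Proof. Let (A,Q) be a positive consequence, and M = M(QC,≼). By Lemma 4, G(M) fits the table. In it, all measured ancestors of Q ∪ S′ lie in the initial segment W ∩ K(QC). So A ∈ K(QC).

Let (A,Q) be a negative consequence. First form M from ≼ with I = W₀, followed by the rest of W in a topological order of G. It has no obstruction. For, as in Lemma 5(a), z₁ would be a proper ancestor of z₀ or z₂, and that vertex would be outside W₀ by Lemma 3, giving a tail at z₁. So some fitting DAG makes all of W₀ ancestors of S′. Hence A ∉ W₀, A is marked, and C ⊆ N(A) ⊆ N⁺(A).

Now let Q* = {A} ∪ N(A) and M = M(Q*,≼). Since G(M) fits, no member of Q is a descendant of A in M. I show by induction along < that every non-descendant B of A in M lies in N⁺(A).

- If B ∈ K(Q*), step E forbids (A,B).
- If B ∉ K(Q*) and B is adjacent to A, then A < B, and the edge has an arrowhead at A. So A ⋠ B, and Lemma 6 applies.
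- If B ∉ K(Q*) and B is not adjacent to A, then by Lemmas 2 and 4 and (F3) there is a table separation (A,B|Z) with Z anterior to {A,B} in M. The members of Z precede B and are not descendants of A. So ZC ⊆ N⁺(A). By (V2), (A,B) does not enter Poss in step E.

Hence QC ⊆ N⁺(A). Q.E.D.

**Proof of Theorem 2.** A table contained in T is visible, by step A. Lemmas 6 and 5(b) show that M(Q,≼) has no obstruction, and Lemma 7 applies. Q.E.D.

**Lemma 8:** In any DAG, let U be a set of childless vertices disjoint from XYZ and from the selection variables. Then X ~ Y | ZU exactly when there is a sequence X, u₁,…,u_r, Y, with r ≥ 0 and each u_i ∈ U, in which successive vertices are dependent given Z.

Proof. Use (F2). Cutting a connecting walk given ZU at its visits to U yields connecting walks given Z; discard those that return to their starting point. Conversely, a connecting walk given Z has no interior vertex in U, since that vertex would be a collider outside the conditioning set. It has an arrowhead at any endpoint in U. So such walks concatenate to a connecting walk given ZU. Q.E.D.

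**Proof of Theorem 3.** Fix a complete-case table (W,C,𝒵) of order n. For the entry (X,Y|Z), take F = XYZ and U = C∖R_F. Lemma 8, with conditioning set ZR_F, reduces the entry to a reachability problem on results in T. It also shows that X ⊥ Y | ZC implies X ⊥ Y | ZR_F, which is (V2).

For (V1), let (X,Y|Z) be a certificate for A. Take F = AXYZ and U = C∖R_F. Let Δ be the graph on AXYU that joins the pairs that are dependent given ZR_F. All these results are in T. By Lemma 8, X and Y lie in different components of Δ − A, and A has a neighbor in each of those two components. So step A marks A and forbids (A,B) for all B ∈ ZR_F.

Every neighbor B of A in Δ is independent of at least one of these two neighbors, so step A forbids (A,B) too. Every other vertex B of Δ − A has A ⊥ B | ZR_F in T, so (A,B) never enters Poss. Thus XYZC ⊆ N(A), and the table is visible.

By Lemma 7, it remains to exclude an obstruction for M(Q,≼), Q ⊇ C. Suppose that z₀,…,z_{k+1} and Z form one. By Lemma 5(a), z₁ is removed in step D. Take F = z₀z_{k+1}Z and U = C∖R_F. Consider the **local table**

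(FU, R_F, all subsets of Z),

and let ≼′ be its preorder. The local table is contained in T.

Extend ≼ to WU by treating the members of U like members of W₀. They are below every vertex, and a vertex is below them exactly when it lies in W₀ ∪ U. This is a preorder by Lemma 3(a). On FU, let A ⊑ B mean that both A ≼ B and A ≼′ B.

By Lemma 3(c) for the two tables, ⊑ is admissible for the local table. By Lemma 6 for the two tables, and (V1) when B ∈ U, A ⋢ B implies BR_F ⊆ N(A). Let M′ be M(Q,⊑) for the local table, built from the same removal sequence, and let I′ be its initial segment I. By Lemmas 5(b) and 4, M′ is Markov equivalent to the local closure.

The local closure, and hence G(M′), has two further properties.

1. For every Z′ ⊆ Z∖{z_i, z_{i+1}}, z_i and z_{i+1} are connected given Z′U. They are adjacent in the complete-case table, so they are connected given Z′C in G, and Lemma 2 applies.
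2. The vertices z₀ and z_{k+1} are separated given ZU. The members of U have only arrowheads in the local closure, so they are childless in its canonical DAG. On tests given Z, that DAG agrees with G given ZR_F. Apply Lemma 8 to both DAGs.

By Lemma 1(b), applied in G(M′) with U in the role of C, some z_i with 1 ≤ i ≤ k either lies in I′ or has a directed path in M′ to z_{i−1}, z_{i+1}, or a member of U.

Directed paths in M′ respect ≼, and I′ ∩ F ⊆ W₀. So if i ≥ 2, then z_i ≼ z_{i−1} or z_i ≼ z_{i+1}, contrary to the definition of an obstruction. Hence i = 1.

Since z₁ is removed, it is not in I′, and the end B of its directed path is removed before it. Since U ⊆ Q is never removed, B is z₀ or z₂. Thus z₁ ≼ B, and z₁ < B in the Q-order on W. So z₁ is not a collider in M(Q,≼), a contradiction. Q.E.D.

**Proof of Theorem 4.** (a) It is NP-complete to decide whether a finite set can be linearly ordered so that, for each of a given list of triples (a,b,c), b lies between a and c (Opatrny 1979). Given an instance, add vertices X, Y, A, B. Let T consist of:

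- X ⊥ Y | ∅, A ~ X | ∅, and A ~ Y | ∅;
- A ⊥ B | {b} for each element b;
- a ⊥ c | {b} for each triple.

The DAG whose only edges are X → A ← Y satisfies T. A solution of the instance gives another such DAG: add a directed path from A through the elements, in order, to B.

Conversely, suppose A ∈ an(B) in a DAG that satisfies T. By Lemma 1(a), A ∉ an(∅). So there is a directed path from A to B that avoids S. By the second group of results it contains every element, and by the third it orders them as required.

(b) Let O consist of X, Y, A, and m+1 isolated variables with indicators R₁,…,R_{m+1}. The first DAG has X → A ← Y and Y → R_X. For each i it also has X → R_i → R_X and a latent common parent of A and R_i. Given R, X and Y are separated, and each is connected to A. By Lemma 1(a), (A,{X}) is a negative consequence of the table (O, R, {∅}).

For the second DAG, rename X as a latent variable X°, keeping R_X. Add a new childless X with parents X°, A, and Y.

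The two DAGs agree on tests in which X does not occur. A feasible test in which X occurs conditions on R_X. If one of the two tested vertices is isolated, both DAGs give independence. Otherwise both are among X, Y, A, R₁,…,R_{m+1}. In each DAG, every such pair is joined by an edge, a latent parent, or the common child R_X, except for X and Y in the first. Those are connected by X → R_i → R_X ← Y for some R_i outside the conditioning set. So both DAGs give dependence. Q.E.D.
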